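# The Price of an Unknown Concentration in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Excess Correlation Analysis (ECA) learns the topics of latent Dirichlet allocation from documents of three words, provided that it is given the Dirichlet concentration $\alpha_0$. With $k$ topics and $N$ documents, its error is $O(k^3\varepsilon)$, where $\varepsilon=(\alpha_0+1)^2/(p_{\min}^2\sigma_k(O)^3\sqrt N)$. We determine how much of this guarantee survives when $\alpha_0$ is not given.

For fixed $k\ge3$ and $\alpha_0\ge1$, the minimax error is of order $\varepsilon$. The guarantee survives, and its exponents in $\alpha_0$, $p_{\min}$, $\sigma_k(O)$ and $N$ all become optimal. For sparse documents it fails: the minimax error is of order $\sqrt\varepsilon$, and a lower bound of order $N^{-1/4}$ holds near every positive topic matrix. A fourth word restores the rate $N^{-1/2}$, and any fixed number of further words changes only constants. We prove matching bounds for every fixed document length.

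## 1 Introduction

In latent Dirichlet allocation (LDA; Blei et al., 2003), a document mixes several topics in proportions drawn from a Dirichlet distribution. The total mass $\alpha_0$ of this distribution controls how much mixing occurs. At $\alpha_0=0$ each document has one topic, and for large $\alpha_0$ all documents have nearly the same proportions.

Anandkumar, Foster, Hsu, Kakade and Liu (2012), henceforth AFHKL, showed that linearly independent topics can be recovered from three words per document by two singular value decompositions. Their algorithm corrects the observed moments with coefficients that depend on $\alpha_0$, so the user must supply this number. Their own experiment sets it to zero.

Supplying one scalar looks like a small concession when the topics have thousands of parameters. We show that it can change the sample complexity polynomially, and that the change depends on whether documents have three words or four.

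### 1.1 Summary of Contributions

Let $p$ be the smallest topic weight and $\sigma$ the smallest singular value of the topic matrix. Put
$$\varepsilon_0=\frac{(\alpha_0+1)^2}{p\,\sigma^2\sqrt N},\qquad \varepsilon_3=\frac{(\alpha_0+1)^2}{p^2\sigma^3\sqrt N}.$$
Theorem 5.1 of AFHKL bounds the $\ell_2$ error of each topic by $O(k^3\varepsilon_3)$.

Our main result, Theorem 5.2, gives the minimax error for every fixed $k\ge3$ and every fixed document length. The table shows three cases, for topics of constant spread and $\varepsilon_3\le1$. The first column is the benchmark for the other two.

| Range of $\alpha_0$ | $\alpha_0$ given | Unknown, three words | Unknown, four or more words |
|---|---|---|---|
| $[0,1]$ | $\varepsilon_0$ | $\sqrt{\varepsilon_3}$ | $\varepsilon_0$ |
| $[1,3]$ | $\varepsilon_0$ | $\varepsilon_3$ | $\varepsilon_0$ |
| $[A,2A]$, $A$ sufficiently large | $\varepsilon_0$ | $\varepsilon_3$ | $\varepsilon_3$ |

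The square root in the first row does not come from poor conditioning. Theorem 5.1 gives an $N^{-1/4}$ lower bound at every positive topic matrix, with no dependence on the number of topics or words.

The upper bounds come from a variant of ECA that estimates $\alpha_0$ in closed form. For large $N$, a second pass improves $\varepsilon_3$ to $\varepsilon_3/k^2$ in the cost of estimating $\alpha_0$, and this exponent of $k$ is optimal as well.

### 1.2 Related Work

The tensor method of Anandkumar et al. (2014) also takes $\alpha_0$ as an input, and the rates of Do et al. (2025) assume that it is known. Wang (2019) obtains an $N^{-1/4}$ rate with a known prior. That rate arises from degenerate topics, which our full rank assumption excludes. Minimax rates are also known under anchor-word assumptions (e.g., Bing et al., 2020), which we do not make.

Two recent papers treat an unknown concentration and are the closest to this one. Jiang (2026) proves that three words identify $\alpha_0$ when $k\ge3$, because the corrected moment operators commute only at its true value. Our identity (4) is a scalar form of that commutation relation, and the identifiability result is Jiang's. Nguyen and Ho (2026) drop the rank assumption, show that $2k$ words are then necessary and sufficient, and obtain sharp rates in terms of topic separation. Their rates require $2k$ words and Dirichlet parameters in a fixed compact subset of $(0,\infty)$. We know of no earlier rate lower bound for an unknown concentration with three or four words and $k\ge3$, and of no sharp result that is uniform in $\alpha_0$ and $p$.

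Several of our tools are borrowed. The bordered matrices of Section 3 are the commuting extensions of cubature theory (Degani et al., 2005). The four-word identity is a multivariate form of Pearson's (1895) fit of a beta distribution. The whitening argument follows AFHKL, and topics are read from diagonal entries as in Anandkumar, Hsu and Kakade (2012). We use the joint diagonalization criterion of Cardoso and Souloumiac (1993) and the Hoffman–Wielandt argument for commuting families (Bhatia and Bhattacharyya, 1993). That singular Fisher information can produce an $N^{-1/4}$ rate is classical (Rotnitzky et al., 2000).

## 2 The Dirichlet Model

The topics are probability vectors $O_1,\dots,O_k\in\mathbb R^d$, the columns of $O$. They have positive weights $\pi_i$ summing to one. A document draws $h\sim\mathrm{Dir}(\alpha_0\pi)$, and then draws words $x_1,\dots,x_L$ independently from $Oh$. Words are encoded as standard basis vectors. We include the limit $\alpha_0=0$, where $h=e_i$ with probability $\pi_i$. The learner sees $N$ independent documents.

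**Assumption 2.1.** The number $k\ge3$ is known, and $O$ has rank $k$.

Throughout, we write
$$a=\alpha_0+1,\qquad \mu=O\pi,\qquad u_i=O_i-\mu,\qquad \Delta=\max_i\|u_i\|.$$
We call $\Delta\le\sqrt2$ the *spread*. The positive numbers $p\le\min_i\pi_i$ and $\sigma\le\sigma_k(O)$ satisfy $p\le1/k$ and $\sigma\le1$. As in AFHKL, the loss is
$$\operatorname{err}(\hat O,O)=\min_{\tau}\max_i\|\hat O_{\tau(i)}-O_i\|,$$
where $\tau$ ranges over permutations. If two models have the same mean, this distance is at least the difference of their spreads.

Define the observed moments and the topic moments by
$$M_n=\mathbb E[(x_1-\mu)\otimes\dots\otimes(x_n-\mu)],\qquad V_n=\sum_i\pi_iu_i^{\otimes n}.$$
Thus $M_2$ and $M_3$ are the Pairs and Triples of AFHKL. For a symmetric 3-tensor $T$, we write $T(x)$ and $T(x,y)$ for contractions with vectors, and $T(X,Y,Z)$ for contraction with three matrices. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The notation $\lesssim$ hides universal constants unless stated otherwise.

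The standard formula for Dirichlet moments (see Do et al., 2025, Lemma 1) gives
$$M_n=\sum_{\mathcal B}\frac{(a-1)^{|\mathcal B|-1}\prod_{S\in\mathcal B}(|S|-1)!}{a(a+1)\cdots(a+n-2)}\ \bigotimes_{S\in\mathcal B}V_{|S|}.\tag{1}$$
The sum is over partitions of $\{1,\dots,n\}$ without singletons, and each factor occupies the positions in its block. In particular,
$$M_2=\frac{V_2}{a},\qquad M_3=\frac{2V_3}{a(a+1)}.\tag{2}$$

## 3 Identifiability

We first locate the information about $a$. The matrix $M_2$ has rank $k-1$. Let $W\in\mathbb R^{d\times(k-1)}$ be any matrix with $W^\top M_2W=I$, and put $T=M_3(W,W,W)$. Define
$$\kappa(a)=\frac{4a}{(a+1)^2},\qquad\text{so that}\qquad -\frac{d}{dx}\ln\kappa(e^x)=\tanh\frac x2.\tag{3}$$
For a matrix $H$ with $k-1$ rows, let
$$\mathcal G_H(T)=\sum_l\Big(\|H^\top T(e_l)H\|_F^2-\big(\operatorname{tr}H^\top T(e_l)H\big)^2\Big),\qquad D(H)=\|H\|_F^4-\|H^\top H\|_F^2.$$
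For four words, let $K=\mathbb E[\langle x_1-\mu,x_2-\mu\rangle\langle x_3-\mu,x_4-\mu\rangle]$, and set
$$Q_1=\|M_3(W,I,I)\|_F,\qquad Q_2=\|M_2\|_F,\qquad Q_3=\operatorname{tr}M_2,$$
$$\Phi(b)=\frac{3(b+1)}{2(b+2)}Q_1^2+\frac{2b}{b+1}Q_2^2+\frac{b(b-1)}{(b+1)(b+2)}Q_3^2.$$

**Theorem 3.1 (Information about the concentration).**

- *(One Slice)* Suppose $O$ has positive entries and the numbers $\langle v,O_i\rangle$ are distinct. For every $b\ge1$ close enough to $a$, some full rank model with concentration $b-1$ has the same $\mu$, $M_2$ and $M_3(v)$.
- *(Three Words)* For every $H$,
$$\mathcal G_H(T)=\kappa(a)\,D(H).\tag{4}$$
- *(Four Words)* $K=\Phi(a)$.

All three claims rest on the $k\times k$ matrices
$$A_b(v)=\begin{pmatrix}0&\sqrt b\,(W^\top M_2v)^\top\\ \sqrt b\,W^\top M_2v&\frac{b+1}2\,W^\top M_3(v)W\end{pmatrix}.$$

**Lemma 3.1.** Let $y_i=W^\top u_i/\sqrt a$ and $q_i=\sqrt{\pi_i}\,(1,y_i)$. The $q_i$ form an orthonormal basis of $\mathbb R^k$, and
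$$A_a(v)=\sum_i\langle v,u_i\rangle\,q_iq_i^\top.$$

*Proof.* We have $\sum\pi_iy_i=0$, and (2) gives $\sum\pi_iy_iy_i^\top=I$. Hence $\sum q_iq_i^\top=I$. The blocks of $\sum\langle v,u_i\rangle q_iq_i^\top$ are $0$, $W^\top V_2v/\sqrt a$ and $W^\top V_3(v)W/a$. Now apply (2). ∎

*Proof of Theorem 3.1.* For the first claim, $A_a(v)$ has simple eigenvalues. So $A_b(v)$ has an orthonormal eigenbasis near the $q_i$, which we write as $\sqrt{\pi_i'}(1,y_i')$. Take weights $\pi_i'$ and topics $\mu+u_i'$, where $u_i'=\sqrt b\,M_2Wy_i'$.

The map $M_2WW^\top$ is the identity on the range of $M_2$. The new topics therefore tend to the old ones as $b\to a$, and they are linearly independent probability vectors for $b$ near $a$. Orthonormality shows that $\mu$ and $M_2$ are unchanged. The first row of the eigenvector equation shows that the eigenvalues of $A_b(v)$ are $\langle v,u_i'\rangle$. By Lemma 3.1 for the new model, $W^\top M_3(v)W$ is unchanged, and hence so is $M_3(v)$.

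For the second claim, $A_a(Wx)$ and $A_a(Wy)$ commute. Their lower right blocks give
$$T(y)T(x)-T(x)T(y)=\kappa(a)(xy^\top-yx^\top).$$
Multiplying by $x^\top$ on the left and by $y$ on the right,
$$\|T(x,y)\|^2-\langle T(x,x),T(y,y)\rangle=\kappa(a)\big(\|x\|^2\|y\|^2-\langle x,y\rangle^2\big).$$
Sum this over ordered pairs of columns of $H$.

For the third claim, orthonormality and (2) give
$$\sum_i\pi_i\|u_i\|^4=\Big\|\sum_i\sqrt{\pi_i}\,q_i\otimes u_i\otimes u_i\Big\|_F^2=a^2Q_2^2+\frac{a(a+1)^2}4Q_1^2.\tag{5}$$
By (1), $a(a+1)(a+2)K=6\sum_i\pi_i\|u_i\|^4+(a-1)a^2(Q_3^2+2Q_2^2)$. Substituting (5) finishes the proof. ∎

**Remark 1 (One slice versus two).** ECA decomposes the pair moment and one slice of the third moment. By the first claim, these statistics do not determine $\alpha_0$ even locally. Two slices do, since $H=[e_1,e_2]$ gives
$$\kappa(a)=\sum_l\big(T_{12l}^2-T_{11l}T_{22l}\big).$$
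However, $\kappa'(1)=0$, so inverting $\kappa$ is unstable near the single topic model.

## 4 ECA with an Unknown Concentration

Algorithm 1 inserts empirical moments into the identities above. Hats denote empirical versions of the quantities in Section 3. If a step is undefined, the output is arbitrary.

> **Algorithm 1: ECA without $\alpha_0$**
>
> 1. **Average.** Let $\hat\mu$ be the average of $x_1$. Centering at $\hat\mu$, compute the symmetrized averages $\hat M_2,\hat M_3$, and also $\hat K$ if $L\ge4$.
> 2. **Whiten.** Set $\hat W=\hat U\hat\Lambda^{-1/2}$, where $\hat\Lambda$ and $\hat U$ hold the top $k-1$ eigenvalues and eigenvectors of $\hat M_2$.
> 3. **Estimate the concentration.** Choose $\hat a\ge1$ by one of two rules.
>    - *Three words:* solve $\kappa(\hat a)=\min\{1,\mathcal G_H(\hat T)/D(H)\}$ with $H=[e_1,e_2]$.
>    - *Four words:* minimize $|\hat\Phi(\hat a)-\hat K|$ over $[1,\infty]$.
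> 4. **Diagonalize.** Write $\hat A=\hat A_{\hat a}$. Choose an orthonormal basis $\hat q_1,\dots,\hat q_k$ by one of two rules.
>    - *SVD:* take the eigenvectors of $\hat A(\hat W\theta)$ for a uniformly random unit vector $\theta$.
>    - *Joint:* minimize $\sum_{j\le d}\sum_{i\ne l}(\hat q_i^\top\hat A(e_j)\hat q_l)^2$.
> 5. **Reconstruct.** Return $\hat O_i=\hat\mu+\hat u_i$, where $[\hat u_i]_j=\hat q_i^\top\hat A(e_j)\hat q_i$.

With the SVD rule, the algorithm uses two eigendecompositions and runs in polynomial time. The joint rule removes a second order error term, and we make no claim about its running time.

The bounds involve the following quantities, where $a/(a-1)=\infty$ at $a=1$:
$$\varepsilon_0=\frac{a^2}{p\sigma^2\sqrt N},\qquad \varepsilon_3=\frac{a^2}{p^2\sigma^3\sqrt N},\qquad \varepsilon_4=\frac{a^4}{p(1+ap)\Delta^4\sqrt N},$$
$$\omega_3=\min\Big\{\sqrt{\varepsilon_3},\ \frac a{a-1}\,\varepsilon_3\Big\}.$$

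**Theorem 4.1 (Accuracy).** There is a universal $c>0$ such that, if $\varepsilon_0\le c$, the following hold together with probability at least $9/10$.

- *(Three Words)* If $\varepsilon_3\le c$, the three-word rule gives $|\ln(\hat a/a)|\lesssim\omega_3$.
- *(Four Words)* If $L\ge4$ and $\varepsilon_4\le c$, the four-word rule gives $|\ln(\hat a/a)|\lesssim\varepsilon_0+\varepsilon_4$.
- *(Topics)* For every $\hat a\ge1$ with $\omega:=|\ln(\hat a/a)|\le1$, the joint rule gives
$$\operatorname{err}(\hat O,O)\lesssim\varepsilon_0+\Delta\omega.$$
With probability at least $9/10$ over $\theta$, the SVD rule gives the same bound plus $k^5\Delta(\omega^2+p\varepsilon_3^2)$.

With many topics, a better choice of $H$ is available. Run the algorithm once with the three-word and SVD rules. Let the $i$-th column of $\hat H$ be the first coordinate of $\hat q_i$ times the vector of its other coordinates. Then repeat Steps 3–5 with $H=\hat H$.

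**Theorem 4.2 (Second pass).** There is a universal $C$ such that, if $N\ge(a/(p\sigma^2))^C$, then with probability at least $3/4$ the second pass gives
$$|\ln(\hat a/a)|\lesssim\min\Big\{\sqrt{\varepsilon_3/k^2},\ \frac a{a-1}\cdot\frac{\varepsilon_3}{k^2}\Big\},$$
and the topic bounds of Theorem 4.1 hold with this $\hat a$.

Both theorems are proved in Appendix A.

## 5 Sample Complexity

### 5.1 A Lower Bound at Every Topic Matrix

Mixing topics within documents has nearly the same effect on three words as shrinking every topic toward the mean.

**Theorem 5.1 (The fourth root).** Fix any $O$ and $\pi$ with $O_i\ge\beta\mu$ entrywise for all $i$, where $0<\beta<1$. Put $\alpha_0=\sqrt\beta\,N^{-1/4}$. Consider two models with weights $\pi$:

- topics $O_i$ and concentration $\alpha_0$;
- topics $\mu+u_i/\sqrt{1+\alpha_0}$ and concentration $0$.

For every estimator using $N$ three-word documents, under one of these models the error exceeds $\Delta\sqrt\beta\,N^{-1/4}/7$ with probability at least $2/5$.

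*Proof.* Write $O_i=\beta\mu+(1-\beta)F_i$. The $F_i$ are probability vectors with weighted mean $\mu$. Define three laws on triples of words. Let $P_1=\mu^{\otimes3}$ and $P_3=\sum\pi_iF_i^{\otimes3}$, and let $P_2$ be the symmetrization of $\sum\pi_iF_i\otimes F_i\otimes\mu$.

Suppose a model has mean $\mu$, and $M_2=x\sum\pi_i(F_i-\mu)^{\otimes2}$ and $M_3=y\sum\pi_i(F_i-\mu)^{\otimes3}$. Expanding around $\mu$ shows that its three-word law is
$$(1-3x+2y)P_1+3(x-y)P_2+yP_3.$$
Let $\vartheta=(1-\beta)/\sqrt a$. By (2), both models have $x=\vartheta^2$. The first has $y=\vartheta^3\sqrt{\kappa(a)}$ and the second has $y=\vartheta^3$. These differ only at second order, because
$$1-\sqrt{\kappa(a)}=\frac{(\sqrt a-1)^2}{a+1}\le\frac{\alpha_0^2}8.$$

The coefficients of the second model are $(1-\vartheta)^2(1+2\vartheta)$, $3\vartheta^2(1-\vartheta)$ and $\vartheta^3$. By Cauchy–Schwarz, the $\chi^2$ divergence between the two mixtures is at most that between their coefficients. Since $1-\vartheta\ge\beta$,
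$$\chi^2\le\frac{\alpha_0^4}{64}\,\vartheta^6\left(\frac4{(1-\vartheta)^2}+\frac3{\vartheta^2(1-\vartheta)}+\frac1{\vartheta^3}\right)\le\frac{\alpha_0^4}{8\beta^2}=\frac1{8N}.$$
The two samples therefore have total variation distance at most $\frac12\sqrt{e^{1/8}-1}<\frac15$.

As $\alpha_0\le1$, the spreads differ by $\Delta(1-a^{-1/2})>2\Delta\alpha_0/7$. No output is within $\Delta\alpha_0/7$ of both topic matrices, so the two failure probabilities sum to at least $4/5$. ∎

**Remark 2 (The exponent of $k$).** Take uniform weights and $O_i=\frac12e_i+\frac1{2k}\mathbf 1$. Then $\beta$, $\sigma$ and $\Delta$ are of constant order, and $\varepsilon_3/k^2\asymp N^{-1/2}$. For large $N$, Theorems 4.2 and 5.1 match up to a universal constant. Hence the factor $k^2$ in Theorem 4.2 cannot be replaced by anything of larger order.

### 5.2 The Minimax Rate

In this subsection $p,\sigma,\Delta,a$ describe a class of models, and $\varepsilon_0,\varepsilon_3,\varepsilon_4,\omega_3$ are computed from them. Given $w\in[0,1]$, let $\mathcal P$ consist of the models with $k$ topics on $d$ words such that
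$$\min_i\pi_i\ge p,\qquad \sigma_k(O)\ge\sigma,\qquad \text{spread}\in[\Delta/2,2\Delta],\qquad a\le\alpha_0+1\le(1+w)a.$$
At $w=0$ the learner knows $\alpha_0$. At $w=1$ it knows $\alpha_0+1$ within a factor of two.

Let $\mathcal R_L$ be the infimum of the errors that an estimator can guarantee, with probability $3/4$ throughout $\mathcal P$, from $N$ documents of length $L$. Define
$$r_L=\varepsilon_0+\Delta\cdot\begin{cases}\min\{w,\omega_3\},&L=3,\\ \min\{w,\omega_3,\varepsilon_4\},&L\ge4.\end{cases}$$

**Theorem 5.2 (Minimax rate).** For each $k\ge3$ there is $c_0>0$ with the following property. Suppose $d\ge k$, $a\ge1$, $p\le c_0$, $\Delta\le c_0$, $\sigma\le c_0\Delta$ and $\varepsilon_0\le\sigma$. Then for every $L\ge3$,
$$c(k,L)\,r_L\ \le\ \mathcal R_L\ \le\ C\,r_L,$$
where $C$ is universal and $c(k,L)>0$ depends only on $k$ and $L$.

The condition $\varepsilon_0\le\sigma$ says that a learner who knew $\alpha_0$ could resolve the topics at scale $\sigma$. It follows from $\varepsilon_3\le1$.

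The lower bound uses two pairs of models, constructed in Appendix B.

**Lemma 5.1 (Hard pairs).** Under the hypotheses of Theorem 5.2, $\mathcal P$ contains the following pairs. The two models in each pair have the same mean. All their topics are supported on the first $k$ words, with entries at least $1/(2k)$ there. Implied constants depend on $k$ and $L$.

- *(Different Concentrations)* For $0\le\omega\le w/4$, put $\gamma=\frac\omega{\varepsilon_3}\big(\frac{a-1}a+\omega\big)$. There is a pair with $\operatorname{err}(O,O')\gtrsim\Delta\omega$, with $M_2=M_2'$, and with
$$\sqrt N\|M_3-M_3'\|_F\lesssim\gamma,\qquad \sqrt N\|M_n-M_n'\|_F\lesssim\gamma+\frac\omega{\varepsilon_4}\quad(4\le n\le L).$$
- *(Equal Concentrations)* For $0\le\psi\le1/2$, there is a pair with $\operatorname{err}(O,O')\gtrsim\sigma\psi$ and $\sqrt N\|M_n-M_n'\|_F\lesssim\sigma\psi/\varepsilon_0$ for $2\le n\le L$.

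*Proof of Theorem 5.2.* The law of a document is the tensor $\mathbb E[(Oh)^{\otimes L}]$. For either pair, every string on the first $k$ words has probability at least $(2k)^{-L}$. Expanding around the common mean gives
$$\chi^2\le(2k)^L\,4^L\max_{2\le n\le L}\|M_n-M_n'\|_F^2.$$
Let $\omega$ be $c$ times the minimum in the definition of $r_L$, and let $\psi=c\,\varepsilon_0/\sigma$. For small $c=c(k,L)$, both pairs have $\chi^2\le1/(8N)$. As in Theorem 5.1, $\mathcal R_L$ is then at least half the distance within either pair. This proves the lower bound.

For the upper bound, use Algorithm 1 with the joint rule. According to which term attains the minimum in $r_L$, take $\hat a=a$, the three-word estimate, or the four-word estimate. If the minimum exceeds a small universal constant, take $\hat a=a$ in any case. The true values of $\alpha_0+1$ and the spread are within a factor of two of $a$ and $\Delta$, and $b/(b-1)$ is decreasing. Theorem 4.1 therefore gives error $O(r_L)$. ∎

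**Remark 3 (When the fourth word helps).** If $a$ and $\Delta$ are of constant order, then $\varepsilon_4=O(\varepsilon_0)$, so four words make knowledge of $\alpha_0$ unnecessary. On the other hand, $\varepsilon_4\ge\varepsilon_3$ once $a^2p\sigma^3\ge(1+ap)\Delta^4$. For large $\alpha_0$, no fixed document length improves on the three-word rate.

## 6 Discussion: Sparsity

When $\alpha_0$ is given, the error bound is smallest at the single topic model. Without it, three-word documents have their slowest rate in $N$ at that same point. For $\alpha_0\in[0,1]$, fixed $k$ and constant spread, a small error $\epsilon$ takes order $p^{-4}\sigma^{-6}\epsilon^{-4}$ three-word documents, against $p^{-2}\sigma^{-4}\epsilon^{-2}$ four-word documents.

We have not determined how the constant $c(k,L)$ behaves. Remark 2 settles the dependence on $k$ for balanced, well conditioned topics near $\alpha_0=0$. The joint dependence on large $k$ and small $\sigma$ remains open, as does the case where $L$ grows with $N$.

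## A Analysis of the Algorithm

Put $\kappa=\kappa(a)$, $\lambda=p\sigma^2/a$ and $\eta=C/\sqrt N$, for a large universal $C$. Then $a\eta/\lambda=C\varepsilon_0$, so we may assume $\eta\le\lambda/4$.

### A.1 Perturbation Lemmas

**Lemma A.1.** With probability at least $9/10$, each of
$$\|\hat\mu-\mu\|,\quad\|\hat M_2-M_2\|_F,\quad\|\hat M_3-M_3\|_F,\quad|\hat Q_3-Q_3|,\quad|\hat K-K|$$
is at most $\eta$ (the last when $L\ge4$).

*Proof.* If we center at $\mu$, each estimate is an unbiased average of $N$ independent vectors of norm at most $4$. Chebyshev's inequality then applies. Centering at $\hat\mu$ instead moves each summand by $O(\|\hat\mu-\mu\|)$. ∎

We work on this event from now on.

**Lemma A.2.** We can write $\hat W=WR$, where $W^\top M_2W=I$ and $R$ is symmetric, so that
$$\|\hat W\|^2\le\frac2\lambda,\qquad\|R-I\|_F\le\frac{2\eta}\lambda,\qquad\|T\|\le\sqrt{\frac\kappa p},\qquad\|\hat T-T\|\lesssim\varepsilon_3\sqrt{\frac pa}.$$

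*Proof.* Since $aM_2=O\operatorname{diag}(\pi)O^\top-\mu\mu^\top$, interlacing shows that the $(k-1)$-th eigenvalue of $M_2$ is at least $\lambda$. Weyl's inequality gives the first bound. Define $R\succ0$ by
$$R^2=\hat W^\top M_2\hat W=I-\hat W^\top(\hat M_2-M_2)\hat W,$$
and set $W=\hat WR^{-1}$. The second bound follows from $\|R-I\|_F\le\|R^2-I\|_F$.

For a unit vector $x$, the matrix $\frac{a+1}2T(x)$ is a block of $A_a(Wx)$. The eigenvalues of the latter are $\sqrt a\langle x,y_i\rangle$, and $\|y_i\|^2\le1/p$. This gives the third bound. Finally,
$$\hat T=T(R,R,R)+(\hat M_3-M_3)(\hat W,\hat W,\hat W).\tag{6}$$
As $\|T\|\le2/\sqrt\lambda$, we get $\|\hat T-T\|\lesssim\eta\lambda^{-3/2}$, which is the fourth bound. ∎

### A.2 Accuracy of the Concentration

**Three words.** Let $\hat\kappa=\|\hat T(e_1,e_2)\|^2-\langle\hat T(e_1,e_1),\hat T(e_2,e_2)\rangle$. By (4), Lemma A.2 and $\kappa\asymp1/a$,
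$$|\hat\kappa-\kappa|\lesssim\|T\|\,\|\hat T-T\|+\|\hat T-T\|^2\lesssim\kappa\varepsilon_3.$$
Truncation at $1$ cannot increase the error, so $|\ln\kappa(\hat a)-\ln\kappa|\lesssim\varepsilon_3$.

Let $\omega=|\ln(\hat a/a)|$ and $m=\max\{\ln a,\ln\hat a\}$. Integrating (3) and using the concavity of $\tanh$,
$$|\ln\kappa(\hat a)-\ln\kappa|\ \ge\ \frac\omega2\tanh\frac m2\ \ge\ \frac\omega2\max\Big\{\frac{a-1}{a+1},\ \tanh\frac\omega2\Big\}.\tag{7}$$
For small $\varepsilon_3$ this gives $\omega\lesssim\omega_3$.

**Four words.** Let $Z=Q_1^2+Q_2^2+Q_3^2$. By (5), $p\Delta^4\le a^3Z$. Also $Q_3\ge p\Delta^2/a$. Hence
$$Z\ge\frac{p(1+ap)\Delta^4}{2a^3}.$$
Put $\xi=\eta/\lambda+\eta/Z$, so that $a\xi\lesssim\varepsilon_0+\varepsilon_4$. Lemmas A.1 and A.2 give, for $j=1,2,3$,
$$|\hat Q_j-Q_j|\lesssim\frac\eta{\sqrt\lambda}+\frac\eta\lambda\sqrt Z\lesssim\xi\sqrt Z.$$
It follows that $|\hat\Phi(a)-\hat K|\lesssim\xi Z$ and $\sum_j\hat Q_j^2\ge Z/2$.

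The three coefficients of $\Phi$ have derivatives
$$\frac3{2(b+2)^2},\qquad\frac2{(b+1)^2},\qquad\frac6{(b+2)^2}-\frac2{(b+1)^2}.$$
Each is at least $1/(6b^2)$ for $b\ge1$. By the choice of $\hat a$,
$$\frac Z{12}\Big|\frac1{\hat a}-\frac1a\Big|\le|\hat\Phi(\hat a)-\hat\Phi(a)|\le2|\hat\Phi(a)-\hat K|\lesssim\xi Z.$$
Thus $|a/\hat a-1|\lesssim\varepsilon_0+\varepsilon_4$, which proves the second claim of Theorem 4.1.

### A.3 Reconstruction Accuracy

Write $A=A_a$ and $s=(\hat a+1)/(a+1)$, so that $|s-1|\lesssim\omega$. For a linear family of matrices, define $\|A\|_{HS}^2=\sum_j\|A(e_j)\|_F^2$. We compare $\hat A$ with $sA$, since comparing it with $A$ would cost a factor $\sqrt k$.

**Lemma A.3.** $\rho:=\|\hat A-sA\|_{HS}\lesssim\varepsilon_0+\Delta\omega$.

*Proof.* By Lemma 3.1, $\sum_jA(e_j)^2\preceq\Delta^2I$. Therefore $\|\sqrt a\,W^\top M_2\|_F\le\Delta$. Likewise, the lower right block $B(v)$ of $A(v)$ satisfies $\|BE\|_{HS}\le\Delta\|E\|_F$ for every matrix $E$.

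The lower right block of $\hat A(v)-sA(v)$ is
$$\tfrac{\hat a+1}2\,\hat W^\top(\hat M_3-M_3)(v)\,\hat W+s\big(RB(v)R-B(v)\big),$$
which contributes $O(a\eta/\lambda)$. The border is obtained by applying
$$\sqrt{\hat a}\,\hat W^\top(\hat M_2-M_2)+\big(\sqrt{\hat a/a}\,R-sI\big)\sqrt a\,W^\top M_2$$
to $v$, and it contributes $O(a\eta/\lambda+\Delta\omega)$. ∎

**The joint rule.** Let $X(v)=\sum_l\langle v,\hat u_l\rangle\hat q_l\hat q_l^\top$. The basis $(q_i)$ is a candidate in Step 4, so $\|X-\hat A\|_{HS}\le\rho$. Hence
$$4\rho^2\ge\|X-sA\|_{HS}^2=\sum_{i,l}\langle\hat q_l,q_i\rangle^2\,\|\hat u_l-su_i\|^2.$$
The weights form a doubly stochastic matrix. By Birkhoff's theorem, some permutation $\tau$ has $\sum_i\|\hat u_{\tau(i)}-su_i\|^2\le4\rho^2$. Therefore
$$\operatorname{err}(\hat O,O)\le2\rho+|s-1|\Delta+\eta\lesssim\varepsilon_0+\Delta\omega.$$

**The SVD rule.** The matrix $\hat A(\hat W\theta)$ has border $\sqrt{\hat a}\,\theta$ and lower right block $\frac{\hat a+1}2\hat T(\theta)$. By Lemma A.2,
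$$\|\hat A(\hat W\theta)-sA(W\theta)\|\lesssim\sqrt a\,(\omega+\sqrt p\,\varepsilon_3).$$
The eigenvalues of $sA(W\theta)$ are $s\sqrt a\langle\theta,y_i\rangle$, and $\|y_i-y_l\|^2=1/\pi_i+1/\pi_l\ge1$. For a unit vector $x$, $\Pr(|\langle\theta,x\rangle|\le t)\lesssim t\sqrt k$. By a union bound, all eigenvalue gaps are $\gtrsim\sqrt a\,k^{-5/2}$ with probability at least $9/10$.

After relabeling, the Davis–Kahan theorem bounds the angle $\phi_i$ between the lines of $\hat q_i$ and $q_i$:
$$\sin\phi_i\lesssim k^{5/2}(\omega+\sqrt p\,\varepsilon_3).\tag{8}$$
This angle enters the reconstruction only through its square:
$$\|\hat u_i-su_i\|\le\rho+s\Big\|\sum_l\langle\hat q_i,q_l\rangle^2(u_l-u_i)\Big\|\le\rho+2s\Delta\sin^2\phi_i.$$
This completes the proof of Theorem 4.1. ∎

### A.4 The Second Pass

*Proof of Theorem 4.2.* Let $H$ have columns $\pi_iy_i$. Orthonormality of the $q_i$ gives
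$$H^\top y_i=e_i-\pi,\qquad\Sigma:=H^\top H=\operatorname{diag}(\pi)-\pi\pi^\top.$$
So $D(H)=1-3\sum\pi_i^2+2\sum\pi_i^3$. This is the probability that three draws from $\pi$ are distinct, whence
$$D(H)\ge(k-1)(k-2)p^2.\tag{9}$$

We linearize the estimate, using $O^*$ to hide a universal power of $1/\lambda$. Each of $k$, $a$, $1/p$, $1/\sigma$ and $1/D(H)$ is $O^*(1)$. By (8), $\hat H-H=O^*(N^{-1/4})$, and by Lemma A.2, $\hat T-T=O^*(N^{-1/2})$. Since (4) holds exactly for $\hat H$,
$$\frac{\mathcal G_{\hat H}(\hat T)}{D(\hat H)}-\kappa=\frac{\mathcal G_{\hat H}(\hat T)-\mathcal G_{\hat H}(T)}{D(\hat H)}=\frac{\mathcal G_H(\hat T)-\mathcal G_H(T)}{D(H)}+O^*(N^{-3/4}).\tag{10}$$

Let $W_0$ be the orthogonal projection of $W$ onto the range of $M_2$. It gives the same $T$ and $y_i$. The relation $\hat W=\hat M_2\hat W\hat\Lambda^{-1}$ and Lemma A.2 show that $\hat W-W_0=O^*(N^{-1/2})$.

Define $\zeta(x)=H^\top W_0^\top x$. This map vanishes on the orthogonal complement of the range of $M_2$. A vector in that range has the form $Oz$ with $\sum z_i=0$, and $\zeta(Oz)=\sqrt a\,z$. Hence $\zeta$ does not depend on the sample, its coordinates sum to zero, and $\|\zeta(x)\|\le\sqrt a\,\|x\|/\sigma$.

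Since $T=\sqrt\kappa\sum\pi_iy_i^{\otimes3}$, we have
$$H^\top T(W_0^\top x)H=\sqrt\kappa\,Y(x),\qquad Y(x)=\operatorname{diag}\zeta(x)-\zeta(x)\pi^\top-\pi\zeta(x)^\top.$$
Here $\|Y(x)\|_F\le3\|\zeta(x)\|$ and $|\operatorname{tr}Y(x)|\le2\|\zeta(x)\|$.

Now insert (6) into $\mathcal G_H$. This gives
$$\mathcal G_H(\hat T)-\mathcal G_H(T)=\ell_3(\hat M_3-M_3)-\ell_2(\hat M_2-M_2)+O^*(1/N).$$
Writing $\zeta_j=\zeta(v_j)$ and $Y_j=Y(v_j)$, the two linear functionals are
$$\ell_3(v_1\otimes v_2\otimes v_3)=2\sqrt\kappa\,\big(\zeta_1^\top Y_3\zeta_2-\langle\zeta_1,\zeta_2\rangle\operatorname{tr}Y_3\big),$$
$$\ell_2(v_1\otimes v_2)=2\kappa\big(\langle\zeta_1,\zeta_2\rangle\operatorname{tr}\Sigma-\zeta_1^\top\Sigma\zeta_2\big)+\kappa\big(\langle Y_1,Y_2\rangle-\operatorname{tr}Y_1\operatorname{tr}Y_2\big).$$
To obtain $\ell_2$, use $R^2=I-W_0^\top(\hat M_2-M_2)W_0+O^*(1/N)$. The first two copies of $R$ in $T(R,R,R)$ replace $H$ by $RH$, and (4) turns this into the first term. The third copy gives the second term.

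Both functionals are deterministic, and both are $O(\kappa a^2/\sigma^3)$ on tensor products of unit vectors. The argument of Lemma A.1, applied to these scalar averages, bounds their contribution by $O(\kappa a^2/(\sigma^3\sqrt N))$ with probability $99/100$.

By (9) and (10), the relative error in $\kappa$ is $O(\varepsilon_3/k^2)+O^*(N^{-3/4})$. Since $\varepsilon_3/k^2\ge N^{-1/2}$, the first term dominates when $N\ge\lambda^{-C}$ for a large enough $C$. Inequality (7) finishes the proof. ∎

## B Construction of the Hard Pairs

In this appendix, implied constants may depend on $k$ and $L$. Topics are indexed by $0,\dots,k-1$.

### B.1 A Family with One Fixed Slice

We want a deformation as in the first claim of Theorem 3.1, with uniform control when all topics but one are rare. Let $t=(1,2,\dots,k-1)$.

**Lemma B.1.** There are points $z_i(r)\in\mathbb R^{k-1}$ and weights $\pi_i(r)$, analytic near $r=0$, with the following properties.

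1. $z_0(0)=0$. For $i\ge1$, $z_i(0)=e_i$ and $\pi_i(r)=r+O(r^2)$.
2. $\sum\pi_i=1$ and $\sum\pi_iz_i=0$.
3. The tensors $S_j(r)=r^{-1}\sum_i\pi_iz_i^{\otimes j}$ are analytic near $0$ for $j\ge2$.
4. $S_2(r)=I$, and the contraction of $S_3(r)$ with $t$ is $\operatorname{diag}(t)$.

*Proof.* For $r>0$, consider the symmetric matrix
$$\begin{pmatrix}0&\sqrt r\,t^\top\\ \sqrt r\,t&\operatorname{diag}(t)\end{pmatrix}.$$
Its characteristic equation is
$$\nu\prod_j(\nu-t_j)=r\sum_jt_j^2\prod_{l\ne j}(\nu-t_l).$$
The roots at $r=0$ are simple, so they are analytic in $r$. We have $\nu_0=O(r)$, and $\nu_i=t_i+t_ir+O(r^2)$ for $i\ge1$.

Define $[z_i]_j=rt_j/(\nu_i-t_j)$ and $\pi_i=r/(r+\|z_i\|^2)$. The unit eigenvectors are then $\sqrt{\pi_i}\,(1,z_i/\sqrt r)$, and the first row gives $\nu_i=\langle t,z_i\rangle$.

The expansions of the roots give analyticity and Property 1. They also show that $z_0/r$ is analytic, which gives Property 3. Completeness of the eigenbasis gives Property 2 and $S_2=I$. The lower right block of the spectral decomposition gives the last claim. ∎

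### B.2 Different Concentrations

Let $U$ be an isometry from $\mathbb R^{k-1}$ onto the vectors of $\mathbb R^k$ with sum zero, and let $\Pi$ be the projection onto $t$. For a large constant $C_k$, set
$$J=U\Big(\frac{\Delta\|t\|}{k-1}\,\Pi+C_k\sigma\,(I-\Pi)\Big).$$
This map is long in the direction $t$ and short in all others. For $b\in\{a,ae^\omega\}$, take the model with concentration $b-1$, weights $\pi_i(r_b)$ and topics
$$O_i=\frac{\mathbf 1}k+\frac{b+1}{a+1}\,Jz_i(r_b),\qquad\text{where }r_b=4p\,\frac{\kappa(b)}{\kappa(a)}.$$
Both models have mean $\mathbf 1/k$. Write $\delta$ for the difference of a quantity between them. By (3), $r_b\in[3p,4p]$ and
$$|\delta r|\le4p\,\omega\Big(\frac{a-1}a+\omega\Big).\tag{11}$$

**Membership in the class.** We choose $C_k$ first and then $c_0$ small. All weights are then at least $p$. Since $\max_i\|Je_i\|\in[\Delta,\Delta+C_k\sigma]$ and $\omega\le1/4$, both spreads lie in $[\Delta/2,2\Delta]$. All topic entries are at least $1/k-2\Delta\ge1/(2k)$. Also $e^\omega\le1+w$.

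The matrix $O$ is the product of $[\mathbf 1/k,\frac{b+1}{a+1}J]$ and the matrix with columns $(1,z_i(r_b))$. The first factor has least singular value at least $C_k\sigma$. The second is close to a fixed invertible matrix. Hence $\sigma_k(O)\ge\sigma$.

**Separation.** At $b=ae^\omega$, the factor $(b+1)/(a+1)$ is at least $1+\omega/2$. By (11), $\|\delta(Jz_i)\|\lesssim\Delta p\,\omega$. For small $c_0$, the spreads therefore differ by $\gtrsim\Delta\omega$.

**Moments.** Put $\tilde V_j=V_j/(b(b+1)^{j-2})$. The choice of $r_b$ gives the exact identity
$$\tilde V_j=\frac{4p}{a(a+1)^{j-2}}\,J^{\otimes j}S_j(r_b).\tag{12}$$
In particular, $M_2=\tilde V_2$ is the same in both models.

By Lemma B.1, the symmetric tensor $\delta S_3$ vanishes when contracted with $t$. It thus lies in $(t^\perp)^{\otimes3}$, where $J^{\otimes3}$ scales norms by $(C_k\sigma)^3$. Since $M_3=2\tilde V_3$, (11) and (12) give
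$$\|\delta M_3\|_F\lesssim\frac{p\sigma^3}{a^2}\,|\delta r|\lesssim\frac\gamma{\sqrt N}.\tag{13}$$

For $4\le n\le L$, rewrite (1) as
$$M_n=\sum_{\mathcal B}f_{\mathcal B}(b)\bigotimes_{S\in\mathcal B}\tilde V_{|S|}.\tag{14}$$
Each $f_{\mathcal B}$ is a ratio of polynomials of degree $n-1$ with no pole in $[1,\infty)$. So it is bounded, its derivative is $O(b^{-2})$, and $|\delta f_{\mathcal B}|\lesssim\omega/a$.

By (12), $\|\tilde V_j\|_F\lesssim p\Delta^j/a^{j-1}$. A product in (14) therefore has norm $O(p\Delta^4/a^3)$ if it has one factor, and $O(p^2\Delta^4/a^2)$ otherwise. The changes in the coefficients contribute at most a constant times
$$\omega\,\frac{p(1+ap)\Delta^4}{a^4}=\frac\omega{\varepsilon_4\sqrt N}.\tag{15}$$
It remains to account for changes in the factors. We have $\delta\tilde V_2=0$, and (13) bounds $\delta\tilde V_3$. For $j\ge4$, (11) and (12) give $\|\delta\tilde V_j\|_F\lesssim\omega p^2\Delta^4/a^3$, which is at most (15). This proves the first part of Lemma 5.1.

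### B.3 Equal Concentrations

Keep the concentration at $a-1$, and now let $J=U\operatorname{diag}(\Delta,C_k\sigma,\dots,C_k\sigma)$. Take topics $\mathbf 1/k+Jz_i$, where
$$z_0=0,\qquad z_1=e_1+e^\psi e_2,\qquad z_2=e_1-e^{-\psi}e_2,\qquad z_i=e_i\quad(i\ge3).$$
Divide weight $4p$ between topics $1$ and $2$ in the ratio $e^{-\psi}:e^\psi$. Give weight $p$ to each topic $i\ge3$, and the rest to topic $0$. We compare this model with the one at $\psi=0$. Membership in the class is checked as in Section B.2.

Within topics $1$ and $2$, the second coordinate has mean $0$ and variance $1$ for every $\psi$. Its higher moments change by $O(\psi)$. Hence $\mu$ and $V_2$ are unchanged, and $\|\delta V_j\|_F\lesssim p\sigma^3\psi$ for $j\ge3$. By (2) and (14),
$$\|\delta M_n\|_F\lesssim\frac{p\sigma^3\psi}{a^2}=\frac{\sigma\psi}{\varepsilon_0\sqrt N}.$$
Finally, $\max_i\langle Ue_2,O_i\rangle$ changes by $C_k\sigma(e^\psi-1)$, so $\operatorname{err}(O,O')\gtrsim\sigma\psi$. This completes the proof of Lemma 5.1. ∎
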